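\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\low}{\mathit{low}}
\newcommand{\high}{\mathit{high}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{A Short Proof that EFX Exists for Three Agents\\ with Monotone Valuations, Two of Them Compatible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A division of indivisible items is EFX if each agent values her own bundle at least as much as every proper subset of another agent's bundle. Alkassar, Ashuri, Fouz, and Mehlhorn proved that three agents with monotone valuations have an EFX allocation of all items if two of the agents form a compatible pair. We give a short, self-contained proof. We select one extremal partition into three bundles. Either these bundles can be handed out as they are, or the third agent keeps one of them and the compatible pair divides the rest by cut-and-choose. The proof has no iteration, no invariant to restore, and no repair procedure for three bundles.
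\end{abstract}

\tableofcontents

\section{Introduction}

A finite set $M$ of items is to be divided among agents $0$, $1$, and $2$. Agent $i$ has a valuation $v_i: 2^M \to \mathbb{R}_{\ge 0}$ that is \emph{monotone}: adding items to a set never lowers its value. We omit the braces around single items, as in $X \cup g$ and $X \setminus g$. Parts of a partition may be empty.

Agent $i$ \emph{accepts} a part $X$ of a partition if $v_i(X) \ge v_i(Y \setminus g)$ for every part $Y$ and every $g \in Y$. Otherwise she \emph{rejects} $X$. A \emph{favorite} of an agent is a part of maximum value to her. By monotonicity, an agent always accepts a favorite. An \emph{allocation} is a partition $(X_0,X_1,X_2)$ of all of $M$. It is \emph{EFX} (envy-free up to any good) if each agent $i$ accepts $X_i$.

If $P$ is a partition of a set into two parts, $\low_i(P)$ and $\high_i(P)$ denote the smaller and the larger of their values to agent $i$. Agents $1$ and $2$ are a \emph{compatible pair} if
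\begin{equation}\label{compatible}
\high_1(P) \ge \low_1(Q) \quad\text{or}\quad \high_2(Q) \ge \low_2(P)
\end{equation}
whenever $P$ and $Q$ are two-part partitions of the same subset of $M$. This holds, for instance, if $v_1 = v_2$. It also holds if $v_1$ is \emph{MMS-feasible}, which means that the first inequality is always true. Additive valuations are MMS-feasible.

The purpose of this note is a simpler proof of the following theorem of Alkassar, Ashuri, Fouz, and Mehlhorn.

\begin{theorem}[\cite{AAFM26}]\label{thm:main}
If three agents have monotone valuations and two of them form a compatible pair, then an EFX allocation exists.
\end{theorem}

The proof is in Section~\ref{sec:proof} and relies on no outside result. The shorter of the two proofs in~\cite{AAFM26} works with partitions in which agent $0$ accepts two parts, and much of its effort goes into recovering this property after each change. We optimize over partitions in which agent $0$ need not accept anything. Then there is nothing to recover, and the property holds at the optimum. Section~\ref{sec:discussion} compares the proofs.

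\section{Related Work}

The notion of EFX goes back to Gourv\`es et al.~\cite{GMT14} and Caragiannis et al.~\cite{CKMPSW19}.

\paragraph{Existence for special instances.}
Plaut and Roughgarden~\cite{PR20} settled the cases of two agents and of identical valuations. Lemma~\ref{lem:cut} below is their argument. The three-agent case was solved for additive valuations by Chaudhury, Garg, and Mehlhorn~\cite{CGM24}, for nice-cancelable valuations by Berger et al.~\cite{BCFF22}, and for one MMS-feasible and two monotone valuations by Akrami et al.~\cite{AACGMM25}. Ghosal et al.~\cite{GHNV23} carried the last proof over to $n$ agents of whom $n-2$ are identical. Bu, He, Jin, and Tao~\cite{BHJT26} recently solved the case of four additive agents.

\paragraph{The closest proofs.}
The first proof of Theorem~\ref{thm:main} in~\cite{AAFM26} studies the bundles that agents $1$ and $2$ can leave to agent $0$. The second adapts~\cite{AACGMM25}, and ours descends from it. Four ideas that we use are from~\cite{AACGMM25}: breaking the ties of agent $0$, measuring a partition by the worse of two bundles for her, moving one item into that bundle, and redividing two of the three bundles. Letting compatibility decide who cuts is the idea of~\cite[Lemma~1]{AAFM26}.

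An extremal choice that does not ask the distinguished agent to accept anything also opens the proof for four additive agents~\cite[Definition~5 and Proposition~6]{BHJT26}. That proposition contains counterparts of our property~$(*)$ and of the statement about $B \setminus g$ in Claim~\ref{claim:zero}. Our contribution is to show that, for three agents with a compatible pair, such a choice and one round of cut-and-choose make up the entire proof.

\paragraph{Non-existence.}
Some hypothesis beyond monotonicity is needed, as Akrami et al.~\cite{AMMMSSW26} found three submodular valuations on eight items with no EFX allocation. A note added to~\cite{AAFM26} in December 2026 records Mayorov's observation that Theorem~\ref{thm:main} also follows from~\cite[Theorem~5.7]{AMMMSSW26}. That derivation leaves the work to the cited theorem, which we do not use. We know that theorem only through the added note, so our comparison does not cover its proof.

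\section{The Proof}\label{sec:proof}

Number the agents so that $1$ and $2$ are the compatible pair.

\subsection{Preliminaries}

\begin{lemma}[Balanced Cut~\cite{PR20}]\label{lem:cut}
For every agent $i$ and every $S \subseteq M$, some two-part partition of $S$ maximizes $\low_i$ and has both parts accepted by $i$. We call it a \emph{balanced cut} of $S$ for $i$.
\end{lemma}

\begin{proof}
Among the partitions $(L,H)$ of $S$ with $v_i(L) \le v_i(H)$, maximize first $v_i(L)$ and then $|L|$. Agent $i$ accepts her favorite $H$. If she rejects $L$, then $v_i(H \setminus g) > v_i(L)$ for some $g \in H$. The partition $(L \cup g, H \setminus g)$ cannot have a larger value of $\low_i$, so $v_i(L \cup g) = v_i(L) < v_i(H \setminus g)$. This contradicts the maximality of $|L|$.
\end{proof}

List all subsets of $M$ in order of nondecreasing $v_0$-value, putting smaller sets first among sets of equal value and settling any remaining ties arbitrarily. Write $X \prec Y$, and say that $Y$ is \emph{above} $X$, if $Y$ comes later than $X$. Then
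\[
X \subsetneq Y \quad\Longrightarrow\quad X \prec Y \quad\Longrightarrow\quad v_0(X) \le v_0(Y).
\]

\subsection{The Proof of the Theorem}

If $|M| < 3$, give each agent at most one item. So let $|M| \ge 3$. Call a partition $(A,B,C)$ of $M$ \emph{admissible} if $A \prec B$ and at least one of agents $1$ and $2$ accepts $C$. One exists: split $M$ into three non-empty parts, let $C$ be a favorite of agent $1$, and order the other two.

\emph{Fix an admissible partition $(A,B,C)$ with $A$ as late in the list as possible and, subject to this, with $|C|$ as large as possible.} The choice of $A$ has the following consequence.
\begin{itemize}
\item[$(*)$] \emph{If two parts of a three-part partition of $M$ are above $A$, then agents $1$ and $2$ both reject the third part.}
\end{itemize}
Indeed, the two parts are disjoint and, being above $A$, non-empty. So one of them precedes the other. If agent $1$ or $2$ accepted the third part, we would have an admissible partition whose first part is above $A$.

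\begin{claim}\label{claim:zero}
No set obtained by deleting an item from $A$, $B$, or $C$ is above $A$. Hence agent $0$ accepts both $A$ and $B$.
\end{claim}

\begin{proof}
Proper subsets of $A$ precede $A$. Suppose $A \prec B \setminus g$ with $g \in B$. Then $(A, B \setminus g, C \cup g)$ is admissible, because the accepted part has grown and the other parts have not. This contradicts the maximality of $|C|$. Suppose $A \prec C \setminus g$ with $g \in C$. Then all three parts of $(A \cup g, B, C \setminus g)$ are above $A$. By~$(*)$, agent $1$ rejects all of them, including her favorite, which is impossible.
\end{proof}

\paragraph{Case I: Agent 1 or 2 accepts $A$ or $B$.}
By admissibility and symmetry, we may assume that agent $1$ accepts $C$. If agent $2$ accepts $A$ or $B$, give her that part and give $C$ to agent $1$. If not, then $C$ is the favorite of agent $2$, and it is agent $1$ who accepts $A$ or $B$. Give that part to agent $1$ and $C$ to agent $2$. Either way agent $0$ is left with $A$ or $B$, and the allocation is EFX by Claim~\ref{claim:zero}.

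\paragraph{Case II: Agents 1 and 2 both reject $A$ and $B$.}
Let $i \in \{1,2\}$. Agent $i$ rejects even the more valuable of $A$ and $B$, so $v_i(C \setminus g) > v_i(B)$ for some $g \in C$, which may depend on $i$. By~$(*)$, the part $C \setminus g$ is not a favorite of $i$ in $(A \cup g, B, C \setminus g)$. Therefore
\[
v_i(A \cup g) > v_i(C \setminus g) > v_i(B).
\]
Let $P_i$ be a balanced cut of $A \cup C$ for $i$. Since it maximizes $\low_i$,
\begin{equation}\label{better}
\low_i(P_i) > v_i(B) \qquad \text{for } i \in \{1,2\}.
\end{equation}
By~\eqref{compatible}, $\high_1(P_2) \ge \low_1(P_1)$ or $\high_2(P_1) \ge \low_2(P_2)$. By symmetry, assume the latter. Consider the partition of $M$ into $B$ and the two parts of $P_1$.
\begin{itemize}
\item Agent $2$ has a favorite among the parts of $P_1$, since $\high_2(P_1) \ge \low_2(P_2) > v_2(B)$.
\item Agent $1$ accepts both parts of $P_1$, by~\eqref{better} and because the cut is balanced for her.
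\item Agent $0$ has $B$ as a favorite. For $B$ is above $A$, and if a part of $P_1$ were above $A$ too, then agent $1$ would reject the other part of $P_1$ by~$(*)$.
\end{itemize}
Give $B$ to agent $0$, let agent $2$ take her preferred part of $P_1$, and give the other part to agent $1$. This allocation is EFX, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Methods and Disclosure}

An AI system (Claude, Anthropic) worked out the proof, starting from~\cite{AAFM26}, and wrote this note. No step depends on a computation. The proof has not been formally verified.

\subsection{Discussion}\label{sec:discussion}

\paragraph{What has been removed.}
Proof Two of~\cite{AAFM26} uses the Plaut--Roughgarden repair on three bundles, with its termination argument, and a restoration step built on that repair. In each of its two cases, it extracts a minimal subset, moves the surplus to another bundle, checks the hypotheses of the restoration step, and restores the invariant. Its authors point out that an extremal starting partition removes the loop. That alone leaves all these steps in place, since a partition contradicts extremality only once it satisfies their invariant.

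Here~$(*)$ applies to every three-part partition as it stands, and all these steps are replaced by~$(*)$ and Claim~\ref{claim:zero}. Their first case shrinks to the sentence that $C \setminus g$ is not a favorite. The improvement step in their second case never arises, because agent $0$ envies nobody after the cut. What remains is the assignment argument of their Lemma~6 and the cut-and-choose of their Lemma~1. We also need none of Lemmas~2--4 of their Proof One.

\paragraph{The value of agent 0.}
Proof One shows a little more than Theorem~\ref{thm:main}. Under the same hypotheses, if agents $1$ and $2$ accept their bundles in an allocation $(X_0,X_1,X_2)$, then some EFX allocation gives agent $0$ value at least $v_0(X_0)$. Our proof gives this too. If the allocation is not already EFX, then, say, $v_0(X_0) < v_0(X_1)$, so $(X_0,X_1,X_2)$ is admissible. The assumption $|M| \ge 3$ served only to provide an admissible partition, so the proof applies. It gives agent $0$ one of $A$ and $B$, and $v_0(X_0) \le v_0(A) \le v_0(B)$.

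\paragraph{More agents.}
The argument also yields an EFX allocation for $n \ge 3$ agents with monotone valuations if agents $1$ and $2$ are compatible and the other $n-2$ agents share one valuation $v_0$. Ghosal et al.~\cite[Section~4]{GHNV23} prove this when $v_1$ or $v_2$ is MMS-feasible.

Assume $|M| \ge n$, and replace $B$ in the definition of admissibility by parts $B_1,\dots,B_{n-2}$, all above $A$. Property~$(*)$ now says that if $n-1$ parts of an $n$-part partition are above $A$, then agents $1$ and $2$ reject the last part. Claim~\ref{claim:zero} and Case~I hold with the same proofs, with the $B_k$ in place of $B$. In Case~II, read $\max_k v_i(B_k)$ for $v_i(B)$. No part of $P_1$ is above $A$ by~$(*)$, and no set $B_k \setminus g$ with $g \in B_k$ is above $A$ by Claim~\ref{claim:zero}. So the agents with valuation $v_0$ accept all the $B_k$ and take one each.

\end{document}
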